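# REGULARIZED STOCHASTIC PROGRAMMING WITHOUT A MIXING RATE

Claude

*Autonomous unpublished manuscript*

We study a stochastic program over Lipschitz maps on a subset of $\mathbb R^k$, regularized by the Lipschitz norm with weights $\alpha_n\to0$. The sample is stationary, the loss is Lipschitz, and the objective functions have an integrable envelope. Put $\theta=\limsup_n\log(1/\alpha_n)/\log n$. We obtain two groups of results.

1. If $\theta<1/k$, the procedure converges almost surely for every strongly mixing sample, however slowly it mixes. If $\theta=0$, it converges for every ergodic sample that has one strong mixing coefficient below the trivial bound $1/4$. An example shows that neither condition on $\theta$ can be weakened. For a bounded loss, no method estimates the optimal value consistently from all ergodic samples, unless the unregularized method already does.
2. For bounded data in $\mathbb R^d$ with mixing coefficients $O(t^{-\gamma})$, $0<\gamma<1$, the mean Kantorovich error of the empirical distribution is at most $n^{-\min\{1/d,\,\gamma/(1+\gamma)\}}$, up to logarithms. With suitable weights, this rate in probability carries over to programs whose infimum is attained.

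The main tool is a law of large numbers for strongly mixing sequences on partitions with $n^{1-\varepsilon}$ cells. It also gives $L^1$-consistency of kernel density estimates whose bandwidths satisfy $h_n\to0$ and $nh_n^d\ge n^\varepsilon$.

*Keywords:* stochastic programming, Tikhonov's regularization, strong mixing, universal consistency, Kantorovich metric

*Classification:* 90C15, 62G05, 60G10

## 1. PROBLEM SETTING

Let $\mathcal X\subset\mathbb R^k$ and $\mathcal Y\subset\mathbb R^m$ be Borel sets, $\mathcal W:=\mathcal X\times\mathcal Y$ and $d:=k+m$. By a *sample* we mean a strictly stationary sequence $Z_t=(X_t,Y_t)\in\mathcal W$, $t\in\mathbb Z$. We realize it on $\mathcal W^{\mathbb Z}$, with the shift $T$. Its marginal law $P$ is unknown, and $Z_1,\dots,Z_n$ are observed. Their empirical distribution is $P_n$.

Given a loss $\mathcal L:\mathcal Y\times\mathcal Y\to[0,\infty)$ and a nonempty class $F$ of maps $\mathcal X\to\mathcal Y$, put

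$$R(f):=E\mathcal L(Y_1,f(X_1)),\qquad R_n(f):=\frac1n\sum_{t=1}^n\mathcal L(Y_t,f(X_t)).$$

Let $R^*$ and $R_n^*$ be their infima over $F$. The task is to estimate $R^*$ and to find maps whose risk approaches it.

For large classes, $R_n^*$ need not converge to $R^*$. Gordienko and Gryazin [8] restore convergence for independent observations by penalizing the Lipschitz norm. Their penalty weight dominates the Kantorovich distance between $P_n$ and $P$, so it requires a bound on that distance. For dependent data such a bound is rarely available.

Recall the strong mixing coefficients

$$a(t):=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_s,s\le0),\ B\in\sigma(Z_s,s\ge t)\big\}.$$

They never exceed $1/4$. A sample is *strongly mixing* if $a(t)\to0$, and it is then ergodic (see [4]).

Under strong mixing, the consistency results known to us tie the smoothing parameter to the decay of $a(t)$ (see, for instance, [15, 17]). Under ergodicity alone, no procedure is universally consistent for density estimation, classification or regression [1, 9, 13], although regression with a known Lipschitz constant is possible [19]. Decay rates can be dispensed with under the stronger condition of absolute regularity, which permits coupling with independent data (see [14]). Strong mixing does not provide such a coupling.

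We show that a decay rate is nevertheless unnecessary, and we find exactly which parameter sequences work without one.

## 2. ASSUMPTIONS AND EXAMPLE

We write $|\cdot|$ for Euclidean norms and $\|f\|_L$ for the least Lipschitz constant of $f$. Logarithms are natural unless a base is shown.

**Assumption 1.** For some $L>0$ and all arguments,
$$|\mathcal L(y,z)-\mathcal L(y',z')|\le L(|y-y'|+|z-z'|).$$

**Assumption 2.** Every $f\in F$ has $\|f\|_L<\infty$.

**Assumption 3.** There is a $P$-integrable function $\Phi$ such that $\mathcal L(y,f(x))\le\Phi(x,y)$ for all $f\in F$ and $(x,y)\in\mathcal W$.

The first two assumptions are those of [8]. The third is not required there, and it replaces the moment condition of that paper. It holds for every $P$ when the loss is bounded.

**Example 1.** Take $\mathcal X=[0,1]^k$, $\mathcal Y=[0,1]$ and $\mathcal L(y,z)=|y-z|$, so that $L=1$. Let $F$ consist of all Lipschitz maps. Under $P$, let $X$ be uniform and let $Y$ be independent of $X$, equal to $1$ with probability $1/3$ and to $0$ otherwise. Then

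$$R(f)=\frac13+\frac13\int_{\mathcal X} f(x)\,dx,\qquad R^*=\frac13 .$$

Independent observations can almost surely be interpolated, so for them $R_n^*=0$.

## 3. REGULARIZATION

Fix positive numbers $\alpha_n\to0$. Following [8], let

$$V(f):=L\max\{1,\|f\|_L\},\qquad G_n(f):=R_n(f)+\alpha_nV(f),\qquad G_n^*:=\inf_{f\in F}G_n(f).$$

We say that *the procedure converges* if, with probability one, $G_n^*\to R^*$ and $R(f_n)\to R^*$ for every sequence $\{f_n\}\subset F$ with $G_n(f_n)-G_n^*\to0$.

Let $\varkappa$ be the Kantorovich distance for the metric $|x-x'|+|y-y'|$. The analysis in [8] rests on the inequality

$$|R_n(f)-R(f)|\le\varkappa(P,P_n)V(f),\tag{1}$$

which follows from Assumptions 1 and 2. For dependent samples, the two problems posed there become:

(1) Which sequences $\alpha_n$ guarantee convergence when no bound on $\varkappa(P,P_n)$ is known?

(2) What rate can be guaranteed when the mixing coefficients are not summable?

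The answer to the first depends only on

$$\theta:=\limsup_{n\to\infty}\frac{\log(1/\alpha_n)}{\log n}\in[0,\infty].$$

## 4. CHOICE OF THE PARAMETERS AND THE CONVERGENCE RATE

**Theorem 1.** Under Assumptions 1–3, the procedure converges in each of the following cases:

(a) the sample is strongly mixing and $\theta<1/k$;

(b) the sample is ergodic, $a(g)<1/4$ for some $g\ge1$, and $\theta=0$.

**Theorem 2.** Consider the program and the marginal law of Example 1. The procedure fails to converge

(a) for some strongly mixing sample, if $\theta\ge1/k$;

(b) for some ergodic sample with $a(1)<1/4$, if $\theta>0$.

In both cases there are maps $f_n\in F$ such that, along a subsequence, $G_n(f_n)\to0$ and $R(f_n)\to2/3$ in probability.

If the condition $a(g)<1/4$ is dropped, even parameters chosen from the data cannot help.

**Theorem 3.** Let Assumptions 1 and 2 hold, with a bounded loss. Suppose that some Borel statistics $\widehat R_n(Z_1,\dots,Z_n)$ converge in probability to $R^*$ for every ergodic sample in $\mathcal W$, whatever its marginal law. Then $R_n^*\to R^*$ in probability for every such sample.

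**Theorem 4.** Let $\mathcal W$ be bounded and $a(t)\le ct^{-\gamma}$, where $0<\gamma<1$. Put $\lambda:=\min\{1/d,\gamma/(1+\gamma)\}$. There is a constant $C=C(c,\gamma,\mathcal W)$ such that

$$E\varkappa(P,P_n)\le Cn^{-\lambda}\log^3n,\qquad n\ge2.\tag{2}$$

Suppose also that Assumptions 1 and 2 hold, that $R(f_*)=R^*$ for some $f_*\in F$, and that $G_n(f_n)\le G_n^*+\alpha_n$. Then

$$R(f_n)-R^*\le(2V(f_*)+1)\alpha_n$$

outside an event of probability at most $C\alpha_n^{-1}n^{-\lambda}\log^3n$.

**Remark 1.** The parameters proposed in [8] have $\theta\le1/d<1/k$. Under Assumption 3 they therefore work, unchanged, for all strongly mixing samples. If $\mathcal Y$ is compact and convex and $F$ contains all Lipschitz maps, then $R^*$ is the least risk over all measurable maps. Theorem 1 then provides a strongly universally consistent learning rule.

**Remark 2.** Case (b) includes long memory. A Gaussian sequence with spectral density $|1-e^{iu}|^{-2\delta}$, $0<\delta<1/2$, is ergodic and has $a(1)<1/4$, but it is not strongly mixing (see [4, Section 7]). Theorem 3 is a counterpart of Bakushinskii's veto [2] for ill-posed equations. Its closest statistical predecessors are [1, 13].

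**Remark 3.** For $d\ge3$, a direct use of the covariance inequality (3) below gives only the exponent $\gamma/d$ in (2). Theorem 4 retains the exponent $1/d$ of independent sampling [3, 7] whenever $\gamma\ge1/(d-1)$. A similar effect under absolute regularity is studied in [5]. We do not claim that the resulting rate for the program is optimal.

## 5. EMPIRICAL DISTRIBUTIONS ON FINE PARTITIONS

For a finite Borel partition $\mathcal A$ with $|\mathcal A|$ cells, put

$$\|\mu-\nu\|_{\mathcal A}:=\sum_{A\in\mathcal A}|\mu(A)-\nu(A)|.$$

We discard cells of $P$-measure zero. The *histogram* of a set of observations is the vector of their relative frequencies in the cells.

**Theorem 5.** Let $\mathcal A_n$ be finite Borel partitions such that, of any two, one refines the other. Put $\vartheta:=\limsup_n\log|\mathcal A_n|/\log n$. Then $\|P_n-P\|_{\mathcal A_n}\to0$ almost surely in each of the following cases:

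(a) the sample is strongly mixing and $\vartheta<1$;

(b) the sample is ergodic, $a(g)<1/4$ for some $g$, and $\vartheta=0$.

We use the following consequence of Grothendieck's inequality, due to Dehling and Philipp [6].

**Proposition 1.** Let $\xi,\eta$ be bounded random vectors in a Euclidean space, measurable with respect to two $\sigma$-fields whose strong mixing coefficient is at most $a$. Then

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\,a\,\|\xi\|_\infty\|\eta\|_\infty.\tag{3}$$

Write $s_n:=1+\sum_{1\le t<n}a(t)$. Applied to single observations, (3) gives

$$E\sum_{A\in\mathcal A}(P_n(A)-P(A))^2\le 20s_n/n.\tag{4}$$

This handles only $o(n/s_n)$ cells, and $n/s_n$ can grow arbitrarily slowly. We shall instead apply (3) to nonlinear functions of whole blocks. Doubling of blocks is classical for the maximal correlation coefficient [10].

**Lemma 1.** Let $|\mathcal A|\le J$, and let $b\ge2$ be an integer with $2b^5J\le n$. Then

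$$E\|P_n-P\|_{\mathcal A}\le40\,\frac{\log n}{\log b}\Big(a(b)+\frac1b\Big)^{1/4}.$$

*Proof.* Put $a:=a(b)$, $u:=a+1/b<1$, $M:=u^{-1/2}$ and $I:=\lfloor\log_2(n/b^3)\rfloor$. Then $2^I\ge b^2J$. We first work with the thinned sample $Z'_t:=Z_{bt}$, $1\le t\le2^I$.

Choose a time $\tau$ uniformly from this range, independently of the sample, and let $A_\tau$ be the cell containing $Z'_\tau$. For $0\le i\le I$, let $c_i$ count the visits to $A_\tau$ during the dyadic block of length $2^i$ that contains $\tau$. Thus $c_0=1$. Call level $i$ *heavy* if $c_i>M2^iP(A_\tau)$.

We show that $c_i$ hardly grows at heavy levels. Let $U$ and $U'$ be the histograms of the two halves of a dyadic block of length $2^{i+1}$, in either order. Define vectors of norm at most one by

$$\xi_A:=\sqrt{U(A)}\,\mathbf 1\{U(A)>MP(A)\},\qquad\eta_A:=\sqrt{U'(A)}.$$

Since $EU(A)=EU'(A)=P(A)$, we have $E\xi_A\le\sqrt{P(A)/M}$ and $E\eta_A\le\sqrt{P(A)}$. The inequality $\log(1+x)\le\sqrt x$ and (3) give

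$$E\sum_{A:\,U(A)>MP(A)}U(A)\log\Big(1+\frac{U'(A)}{U(A)}\Big)\le E\langle\xi,\eta\rangle\le M^{-1/2}+10a\le11u^{1/4}.$$

Averaging over the blocks, we obtain

$$E\big[\log(c_{i+1}/c_i)\,\mathbf 1\{i\text{ is heavy}\}\big]\le11u^{1/4},\qquad i<I.\tag{5}$$

Call a time *bad* if all its levels $0,\dots,I$ are heavy, and *good* otherwise. The cells with $P(A)<1/(bJ)$ have total mass at most $1/b$. If $\tau$ is bad and $A_\tau$ is not such a cell, then $c_I>b$. Summing (5) and using Markov's inequality,

$$q:=\mathbb P(\tau\text{ is bad})\le\frac1b+\frac{11Iu^{1/4}}{\log b}.\tag{6}$$

Let $H(A)$ be the number of good times spent in $A$, divided by $2^I$. Each such time lies in a dyadic block $B$ with at most $M|B|P(A)$ visits to $A$. The maximal blocks of this kind are disjoint. Hence $H(A)\le MP(A)$, and the vector $(H(A)/\sqrt{P(A)})_A$ has squared norm at most $M$.

Now take $b$ consecutive windows of length $2^I$ in the thinned sample. Let $\bar U$ be their joint histogram and $\bar H$ the average of their vectors $H$. By the Cauchy–Schwarz inequality and (3),

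$$E\|\bar H-E\bar H\|_{\mathcal A}\le(M/b+10aM)^{1/2}\le\sqrt{10}\,u^{1/4}.$$

Moreover, $E\|\bar U-\bar H\|_{\mathcal A}=\|P-E\bar H\|_{\mathcal A}=q$. Therefore

$$E\|\bar U-P\|_{\mathcal A}\le2q+\sqrt{10}\,u^{1/4}.\tag{7}$$

Finally, cut $\{1,\dots,n\}$ into stretches of length $b^22^I\le n/b$. Each stretch is a union of $b$ progressions to which (7) applies. The remainder contributes at most $2/b$. Combining this with (6) and $I\le\log_2n$ proves the lemma. □

For polynomial mixing rates the next bound is better.

**Lemma 2.** There is an absolute constant $C$ such that, for $|\mathcal A|\le J$, $n\ge2$ and every integer $1\le b\le n$,

$$E\|P_n-P\|_{\mathcal A}\le C\Big(\sqrt{Js_b/n}+a(b)\log^2n+b/n\Big).$$

*Proof.* Cut the sample into blocks of length $b$. Consider $2^I$ successive blocks of the same parity, with joint histogram $\bar U$. We claim that for every $a>a(b)$,

$$E\|\bar U-P\|_{\mathcal A}\le\big(20eJs_b/(b2^I)\big)^{1/2}+40aI^2.\tag{8}$$

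For $I=0$ this follows from (4). Otherwise put $\Lambda:=1/(10aI)$. We define random probability vectors $W_i$, each depending on $2^i$ of these blocks, and write $v_i:=E|W_i-EW_i|^2$.

Let $W_0$ be the histogram of the first block. Let $\widetilde W_i:=W_i$ if $|W_i-EW_i|^2\le\Lambda v_i$, and $\widetilde W_i:=EW_i$ otherwise. Let $W_{i+1}$ be the average of $\widetilde W_i$ and the same function of the next $2^i$ blocks.

Applying (3) to $\widetilde W_i-EW_i$ and its shifted copy gives

$$v_{i+1}\le\tfrac12(1+10a\Lambda)v_i=\tfrac12(1+1/I)v_i.$$

By (4), $v_I\le20es_b/(b2^I)$. Each replacement occurs with probability at most $1/\Lambda$. Thus $E\|W_I-\bar U\|_{\mathcal A}\le2I/\Lambda=20aI^2$, and the same bound holds for $\|EW_I-P\|_{\mathcal A}$. Since $E\|W_I-EW_I\|_{\mathcal A}\le\sqrt{Jv_I}$, we get (8).

Split the odd blocks into consecutive groups whose sizes are distinct powers of two, and do the same with the even blocks. Sum (8) with the weights $b2^I/n$ and let $a\downarrow a(b)$. The incomplete block adds at most $2b/n$. □

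The condition $a(g)<1/4$ enters through the next lemma. Roughly, it says that a slowly varying quantity which can be read from both the past and the future is deterministic.

**Lemma 3.** Let the sample be ergodic with $a(g)<1/4$. Let $U_r,U'_r$ take values in the unit ball of a Euclidean space, which may depend on $r$. Suppose that $U_r$ is a function of $(Z_t)_{t\le0}$, that $U_r'$ is a function of $(Z_t)_{t\ge g}$, and that

$$\sum_r\big(E|U_r-U'_r|+E|U_r\circ T-U_r|\big)<\infty.\tag{9}$$

Then $|U_r-EU_r|\to0$ almost surely.

*Proof.* Independently of the sample, choose half-spaces $\{x:\langle\zeta_r,(x,1)\rangle>0\}$, where the $\zeta_r$ are standard Gaussian vectors. Such a half-space separates $x$ from $x'$ with probability $\varphi/\pi$, where $\varphi$ is the angle between $(x,1)$ and $(x',1)$. On the unit ball,

$$|x-x'|/2\le\varphi\le|x-x'|.\tag{10}$$

Let $\xi_r$ and $\xi_r'$ indicate whether $U_r$ and $U_r'$ lie in the $r$th half-space. By (9) and (10), for almost every choice of half-spaces,

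$$\sum_r\big(\mathbb P(\xi_r\ne\xi_r')+\mathbb P(\xi_r\circ T\ne\xi_r)\big)<\infty.$$

Fix such a choice. We claim that the law of $(\xi_r)_{r\ge1}$ has an atom.

Otherwise no tail $(\xi_r)_{r\ge q}$ has an atom, so some Borel set $D$ has probability exactly $1/2$ under its law. Put $A:=\{(\xi_r)_{r\ge q}\in D\}$ and $B:=\{(\xi'_r)_{r\ge q}\in D\}$. Then

$$a(g)\ge\mathbb P(A\cap B)-\tfrac12\mathbb P(B)=\tfrac14-\tfrac12\mathbb P(A\triangle B)\ge\tfrac14-\tfrac12\sum_{r\ge q}\mathbb P(\xi_r\ne\xi'_r).$$

Letting $q\to\infty$ gives a contradiction.

Let $(e_r)$ be an atom. The event that $\xi_r=e_r$ for all large $r$ has positive probability. By the Borel–Cantelli lemma it is invariant up to a null set, so it has probability one.

By Fubini's theorem, for almost every pair of independent realizations $\omega,\omega'$, almost surely only finitely many of the half-spaces separate $U_r(\omega)$ from $U_r(\omega')$. The separation probabilities therefore tend to zero, and (10) gives $|U_r(\omega)-U_r(\omega')|\to0$. Integrating over $\omega'$ completes the proof. □

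In the rest of this section, $\ell_r:=2^{r^4}$.

**Lemma 4.** Let the sample be ergodic with $a(g)<1/4$. Let $\phi_r\in[0,1]$ be a measurable function of $Z_1,\dots,Z_{\ell_r}$. Then, almost surely,

$$\sup_{n\ge\ell_{r+1}}\Big|\frac1n\sum_{t=0}^{n-1}\phi_r\circ T^t-E\phi_r\Big|\to0\quad\text{as }r\to\infty.$$

*Proof.* For $S_{r,i}:=2^{-i}\sum_{0\le t<2^i}\phi_r\circ T^t$ we have

$$ES_{r,i}^2-ES_{r,i+1}^2=\tfrac14E\big(S_{r,i}-S_{r,i}\circ T^{2^i}\big)^2.$$

These numbers sum over $i$ to at most one. Hence one of them, with $r^4+r^3\le i<r^4+2r^3$, is at most $r^{-3}$. For this $i$, write $N_r:=2^i$ and $S_r:=S_{r,i}$. Then

$$E|S_r-S_r\circ T^{-N_r}|\le2r^{-3/2},\qquad|S_r\circ T^t-S_r|\le|t|/N_r.$$

Since $\ell_r/N_r\le2^{-r^3}$, Lemma 3 applies to $U_r:=S_r\circ T^{-N_r-\ell_r}$ and $U_r':=S_r\circ T^g$. Also $\sum_rE|U_r-S_r|<\infty$. Thus $S_r-E\phi_r\to0$ almost surely.

We finish with Maker's argument [12]. The variables $D_q:=\sup_{r\ge q}|S_r-E\phi_r|$ satisfy $ED_q\to0$. For $r\ge q$ and $n\ge\ell_{r+1}$,

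$$\Big|\frac1n\sum_{t=0}^{n-1}\phi_r\circ T^t-E\phi_r\Big|\le\frac1n\sum_{t=0}^{n-1}D_q\circ T^t+\frac{N_r}{\ell_{r+1}}.$$

The last term tends to zero. Apply the ergodic theorem and then let $q\to\infty$. □

*Proof of Theorem 5.* Let $\mathcal B_r$ be the finest of the partitions $\mathcal A_n$ with $n<\ell_{r+2}$. Since $\log\ell_{r+2}/\log\ell_r\to1$, we have $\limsup_r\log|\mathcal B_r|/\log\ell_r\le\vartheta$. Put $\phi_r:=\frac12\|P_{\ell_r}-P\|_{\mathcal B_r}$.

For $\ell_{r+1}\le n<\ell_{r+2}$, averaging over sliding windows of length $\ell_r$ gives

$$\|P_n-P\|_{\mathcal A_n}\le\frac2n\sum_{t=0}^{n-1}\phi_r\circ T^t+\frac{2\ell_r}n .$$

Lemma 4 applies in both cases, so it suffices to prove that $E\phi_r\to0$. In case (a) this follows from Lemma 1 with $n=\ell_r$ and $b=\lfloor\ell_r^{(1-\vartheta)/6}\rfloor$.

In case (b) we select a scale by entropy, in the spirit of [18]. Let $h_i\in[0,\log|\mathcal B_r|]$ be the mean Shannon entropy of the histogram of $Z_1,\dots,Z_{2^i}$ on $\mathcal B_r$. The increment $h_{i+1}-h_i$ is the mean relative entropy of a half-block histogram with respect to the whole-block histogram, averaged over the two halves. Pinsker's inequality gives

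$$h_{i+1}-h_i\ge\tfrac18E\|P_{2^i}-P_{2^i}\circ T^{2^i}\|_{\mathcal B_r}^2.$$

Since $\log|\mathcal B_r|=o(r^4)$, we can choose $N_r=2^i$, with $r^4/2\le i<r^4$, so that the right side tends to zero.

Let $U_r$ and $U'_r$ be the coordinatewise square roots of the histograms of $Z_{1-N_r},\dots,Z_0$ and of $Z_{g+1},\dots,Z_{g+N_r}$. For probability vectors,

$$|\sqrt\mu-\sqrt\nu|^2\le\|\mu-\nu\|_{\mathcal B_r}\le2|\sqrt\mu-\sqrt\nu|.$$

Hence the terms of (9) tend to zero, and every subsequence has a further subsequence along which they are summable. Lemma 3 yields $E|U_r-EU_r|\to0$.

Let $\widetilde P_{N_r}$ be an independent copy of $P_{N_r}$. As $N_r$ divides $\ell_r$, convexity gives

$$2E\phi_r\le E\|P_{N_r}-P\|_{\mathcal B_r}\le E\|P_{N_r}-\widetilde P_{N_r}\|_{\mathcal B_r}\le4E|U_r-EU_r|\to0.\qquad\square$$

To apply Theorem 5, note that $P_n$ and $P$ can be coupled so that the two points fall in the same cell except with probability $\frac12\|P_n-P\|_{\mathcal A}$. We call this the *cell coupling*.

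**Corollary 1.** Let $P$ have a density $p$ on $\mathbb R^d$, where now $d\ge1$ is arbitrary. Let $K$ be a probability density, $K_h(z):=h^{-d}K(z/h)$, and $h_n\to0$ with $nh_n^d\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then $\|K_{h_n}*P_n-p\|_{L^1}\to0$ almost surely for every strongly mixing sample.

*Proof.* Fix $\delta>0$ and a cube of $P$-measure at least $1-\delta$. Subdivide it dyadically into $O(h_n^{-d})$ cubes of diameter at most $\delta h_n$, and add its complement as one cell. For this partition $\mathcal A_n$, the cell coupling gives

$$\|K_{h_n}*(P_n-P)\|_{L^1}\le\|P_n-P\|_{\mathcal A_n}+2\delta+\sup_{|v|\le\delta}\|K(\cdot-v)-K\|_{L^1}.$$

Apply Theorem 5, whose proof does not depend on the state space, and let $\delta\to0$. Finally, $K_{h_n}*p\to p$ in $L^1$. □

## 6. PROOFS OF THEOREMS 1–4

*Proof of Theorem 1.* Fix $\delta>0$. Choose $B$ with $\int(\Phi-B)_+\,dP\le\delta$, and then a cube $D\subset\mathbb R^d$ with $BP(D^c)\le\delta$.

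Partition $D$ into products of dyadic cubes, of diameter at most $\alpha_n$ in the variable $x$ and at most $\delta$ in the variable $y$. Add the cell $D^c$. The coarsest such partitions $\mathcal A_n$ have $O(\alpha_n^{-k})$ cells, so Theorem 5 applies with $\vartheta\le k\theta$.

On each cell in $D$, the function $\min\{B,\mathcal L(y,f(x))\}$ oscillates by at most $\alpha_nV(f)+L\delta$. The cell coupling gives, simultaneously for all $f\in F$,

$$|R_n(f)-R(f)|\le\alpha_nV(f)+(L+1)\delta+B\|P_n-P\|_{\mathcal A_n}+\int(\Phi-B)_+\,d(P_n+P).\tag{11}$$

Apply Theorem 5 and the ergodic theorem, and let $\delta\to0$ along a sequence. Almost surely there are numbers $\eta_n\to0$ such that

$$R(f)-\eta_n\le G_n(f)\le R(f)+2\alpha_nV(f)+\eta_n,\qquad f\in F.$$

The left inequality gives $\liminf G_n^*\ge R^*$. The right one, used for each fixed $f$, gives $\limsup G_n^*\le R^*$. Finally, $R^*\le R(f_n)\le G_n(f_n)+\eta_n\to R^*$. □

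*Proof of Theorem 2.* We construct samples that repeat their values at widely spread times. Poisson systems driven by null recurrent chains are a known source of long memory [16].

*Step 1. The sample.* Let $1=w(0)>w(1)>\dots$ tend to zero, and put $p(l):=w(l-1)-w(l)$. Define a $\sigma$-finite measure $\nu$ on doubly infinite sets $S\subset\mathbb Z$ as follows. With weight $p(s+t+1)$, where $s,t\ge0$, the last nonpositive point of $S$ is $-s$ and the first positive point is $t+1$. All other gaps are independent with law $p$.

This is the shift-invariant measure of the renewal process with gap law $p$. It satisfies

$$\nu(0\in S)=1,\qquad\nu(S\cap[1,n]\ne\emptyset)=\sum_{t=0}^{n-1}w(t)=:W(n).$$

Take a Poisson process of triples $(S,v,z)$ with intensity $\nu\otimes dv\otimes P$, where $v>0$. Among the triples with $t\in S$, select the one with the least $v$, and let $Z_t$ be its label $z$. This is a stationary sample with marginal law $P$.

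*Step 2. Its mixing coefficients.* In $L^2(\nu)$, let $\pi_g^-$ and $\pi_g^+$ project onto the functions of $S\cap(-\infty,g]$ and of $S\cap[g,\infty)$, respectively. Put $\rho_g:=\|\pi_0^-\pi_g^+\|\le1$.

For square integrable functionals of a Poisson process, [11, Theorem 1.1] states that

$$\operatorname{Cov}(\xi,\eta)=\sum_{q\ge1}\frac1{q!}\langle ED^q\xi,ED^q\eta\rangle.$$

Here $D^q$ is the iterated difference under the addition of $q$ points, and the inner product is taken with respect to the $q$th power of the intensity.

Let $\xi$ depend on $(Z_t)_{t\le0}$ and $\eta$ on $(Z_t)_{t\ge g}$. Then $ED^q\xi$ depends on each added set only through its part in $(-\infty,0]$, and $ED^q\eta$ only through its part in $[g,\infty)$. The $q$th inner product is therefore at most $\rho_g^q$ times the product of the norms, in absolute value. Consequently,

$$|\operatorname{Cov}(\xi,\eta)|\le\rho_g\sqrt{\operatorname{Var}\xi\,\operatorname{Var}\eta},\qquad a(g)\le\rho_g/4.\tag{12}$$

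If $\rho_1<1$, the sample is ergodic. Indeed, up to null sets an invariant event belongs to both the past and the future, so (12) makes it trivial.

Given $(s,t)$, the nonpositive and positive parts of $S$ are independent, with laws depending only on $s$ and only on $t$, respectively. The marginal weights of $s$ and $t$ are $w(s)$ and $w(t)$. Thus $\pi_0^-\pi_1^+$ factors, by contractions, through the operator on $\ell^2$ with matrix

$$\mathsf K(s,t):=\frac{p(s+t+1)}{\sqrt{w(s)w(t)}}.$$

In particular, $\rho_1\le\|\mathsf K\|$.

Suppose that $\|\mathsf K\|<1$ and that $\mathsf K$ is compact. If $h$ lies in the range of every $\pi_g^+$, shift invariance gives $\|\pi_g^-h\|\le\rho_1\|h\|$ for all $g$. Since $\pi_g^-h\to h$ as $g\to\infty$, we get $h=0$. So the decreasing projections $\pi_g^+$ tend strongly to zero. Compactness then gives $\rho_g=\|(\pi_0^-\pi_1^+)\pi_g^+\|\to0$, and the sample is strongly mixing.

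*Step 3. The choice of $w$.* In each case we arrange that

$$W(n)\alpha_n^k\to0\quad\text{along a subsequence}.\tag{13}$$

In case (a), there is a subsequence along which $n\alpha_n^k\le n^{\delta_n}$, with $0\le\delta_n\to0$. Choose nonincreasing numbers $\varepsilon_l\in(0,1/4]$ tending to zero, such that $\varepsilon_n\ge\delta_n+(\log n)^{-1/2}$ for large $n$ in this subsequence. Put

$$w(s):=\prod_{l=1}^s(1-\varepsilon_l/l).$$

For $s\le n$ we have $w(s)\le(s+1)^{-\varepsilon_n}$. Hence $w(s)\to0$, $W(n)\le2n^{1-\varepsilon_n}$, and (13) holds.

Moreover, $\mathsf K(s,t)\le\varepsilon_{s+t+1}/(s+t+1)$. Hilbert's matrix $(1/(s+t+1))$ has norm $\pi$, so $\|\mathsf K\|\le\pi/4<1$. The part of $\mathsf K$ with $s+t\ge l$ has norm at most $\pi\varepsilon_l$, so $\mathsf K$ is compact. By Step 2 the sample is strongly mixing.

In case (b), choose $\beta\in(0,1)$ with $1-\beta<k\theta$, and put $w(s):=(2s+1)^{-\beta}$. Then $W(n)=O(n^{1-\beta})$, and (13) holds. Write $x:=s+\frac12$ and $e:=(1+\beta)/2$. We have

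$$p(s+t+1)=2^{-\beta}\beta\int_t^{t+1}(x+v)^{-2e}\,dv,\qquad(t+\tfrac12)^{e-1}\le\int_t^{t+1}v^{e-1}\,dv.$$

Both integrands decrease, so Chebyshev's integral inequality gives

$$\sum_{t\ge0}p(s+t+1)(t+\tfrac12)^{e-1}\le2^{-\beta}\beta\int_0^\infty\frac{v^{e-1}\,dv}{(x+v)^{2e}}=\frac{\Gamma(e)^2}{\Gamma(\beta)}\,w(s)\,x^{e-1}.$$

Schur's test, with the weights $\sqrt{w(t)}\,(t+\frac12)^{e-1}$, yields $\|\mathsf K\|\le\Gamma(e)^2/\Gamma(\beta)$. This is less than one, because $\Gamma$ is strictly log-convex and $\Gamma(1)=1$. By Step 2 the sample is ergodic and $a(1)<1/4$.

*Step 4. Overfitting.* List the triples with $v\le\Lambda$ whose sets meet $[1,n]$. Their mean number is $\Lambda W(n)$, and their labels are independent with law $P$. Let $E_n$ be the set of points $x$ for which $(x,0)$ is a listed label. Put

$$f_n(x):=\min\{1,\operatorname{dist}(x,E_n)/(\Lambda\alpha_n)\},\qquad\Delta_n:=\Lambda W(n)(2\Lambda\alpha_n)^k,$$

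with $f_n\equiv1$ if $E_n$ is empty.

The triple selected at a time $t\in[1,n]$ is unlisted with probability $\exp(-\Lambda)$. If it is listed, then $f_n(X_t)=Y_t$, unless another listed triple has its $x$-label within $\Lambda\alpha_n$ of $X_t$. Therefore

$$EG_n(f_n)\le\exp(-\Lambda)+\Delta_n+\alpha_n+1/\Lambda,\qquad E\int_{\mathcal X}(1-f_n)\,dx\le\Delta_n.$$

By (13), we can let $\Lambda\to\infty$ so slowly that $\Delta_n\to0$ along the subsequence. Then $G_n(f_n)\to0$ and $R(f_n)\to2/3$ in probability. In particular $G_n^*\to0$ along it, whereas $R^*=1/3$. □

*Proof of Theorem 3.* Suppose the conclusion fails for an ergodic sample $(Z_t)$ with marginal law $P$ and optimal value $R^*$. Then there are $\varepsilon>0$ and integers $n_r$, with $n_{r+1}\ge2^rn_r$, such that

$$\mathbb P(|R^*_{n_r}-R^*|>2\varepsilon)>2\varepsilon.$$

We construct words $u_r$ over the alphabet $\{1,\dots,n_r\}$ in which all letters occur equally often. Start with $u_1=(1,\dots,n_1)$.

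Given $u_r$, substitute $Z_i$ for each letter $i$, repeat the result periodically, and shift it by an independent uniform phase. Call the resulting stationary law $\mu_r$. Conditionally on $Z_1,\dots,Z_{n_r}$, this periodic sample is ergodic, with marginal law $P_{n_r}$ and optimal value $R^*_{n_r}$. The hypothesis and bounded convergence show that $\widehat R_l-R^*_{n_r}\to0$ in probability as $l\to\infty$. So we can choose $l_r>l_{r-1}$, a multiple of the length of $u_r$, with

$$\mu_r(|\widehat R_{l_r}-R^*|>\varepsilon)>\varepsilon.\tag{14}$$

Let $u_r'$ consist of $2^rl_r$ repetitions of $u_r$. To form $u_{r+1}$, concatenate the translates $u'_r+jn_r$ for $0\le j<\lfloor n_{r+1}/n_r\rfloor$. Then append each unused letter as many times as the other letters occur. The appended part is a fraction at most $2^{-r}$ of the word.

A window of length $l_r$ with uniform starting point lies inside one translate, except with probability at most $2^{1-r}$. By stationarity of $(Z_t)$, the periodic continuation of any translate, with uniform phase, has law $\mu_r$. Thus $\mu_r$ and $\mu_{r+1}$ differ by at most $2^{1-r}$ on any event determined by $l_r$ consecutive coordinates.

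It follows that the finite-dimensional distributions of $\mu_r$ converge in total variation to those of a stationary law $\mu$. On the first $l_r$ coordinates, $\mu$ and $\mu_r$ differ by at most $2^{2-r}$.

Under $\mu_r$, the frequency of a Borel set $B$ among these coordinates is $P_{n_r}(B)$, which tends to $P(B)$. The frequencies therefore tend to $P(B)$ in $\mu$-probability as well. Apply the ergodic theorem to a countable generating algebra of sets $B$. It shows that almost every ergodic component of $\mu$ has marginal law $P$.

The hypothesis and bounded convergence now give $\widehat R_l\to R^*$ in $\mu$-probability. This contradicts (14). □

*Proof of Theorem 4.* Put $\beta:=\gamma/(1+\gamma)$ and note that $s_b\le Cb^{1-\gamma}$. For $|\mathcal A|\le J\le n$, Lemma 2 with $b=\lfloor(n/J)^{1/(1+\gamma)}\rfloor$ gives

$$E\|P_n-P\|_{\mathcal A}\le C(J/n)^\beta\log^2n.\tag{15}$$

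Enclose $\mathcal W$ in a cube, and let $\mathcal D_j$ be its partition into $2^{jd}$ congruent cubes. Telescoping the step approximations of a Lipschitz test function gives the standard bound (cf. [3, 7])

$$\varkappa(P,P_n)\le C\Big(2^{-j_0}+\sum_{j=1}^{j_0}2^{-j}\|P_n-P\|_{\mathcal D_j}\Big).$$

Take $j_0:=\lfloor d^{-1}\log_2n\rfloor$. The numbers $2^{-j}(2^{jd}/n)^\beta$, $0\le j\le j_0$, form a geometric progression, so each is at most $\max\{n^{-\beta},2n^{-1/d}\}$. Together with (15), this proves (2).

On the event $\{\varkappa(P,P_n)\le\alpha_n\}$, inequality (1) gives, as in [8],

$$R(f_n)\le G_n(f_n)\le G_n(f_*)+\alpha_n\le R^*+(2V(f_*)+1)\alpha_n.$$

Markov's inequality and (2) bound the probability of the complement. □

**Example 2.** (*Example 1, continued.*) Let $k=1$. The parameters $\alpha_n=\log(n+1)/n$ give convergence in probability for independent observations, by (4) and (11), but they fail for some strongly mixing sample. The parameters $\alpha_n=n^{-0.99}$ work for every strongly mixing sample, but they fail for some ergodic sample with $a(1)<1/4$. The parameters $\alpha_n=1/\log(n+1)$ work for all these samples. By Theorem 3, no rule estimates the optimal value of this program consistently from all ergodic samples in $\mathcal W$.
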